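# Generalized Vector Variational Inequalities over Product Sets without Fixed Point Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allevi, Gnudi and Konnov proved an existence theorem for systems of generalized vector variational inequalities over a weakly compact convex product of countably many sets. The cost mapping is assumed relatively $w$-pseudomonotone. Its weighted form is assumed $u$-hemicontinuous, with nonempty values that consist of completely continuous operators and are compact for uniform convergence on bounded sets. Their proof rests on the Ky Fan Lemma, an equivalent of Brouwer's theorem. We give an elementary, self-contained proof of this theorem and of its coercive version, in which a short argument with Euclidean balls replaces all fixed point theory.

**Key words:** Elementary proof, Existence results, Product sets, Relative pseudomonotonicity, Vector variational inequalities

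## 1. Introduction

Equilibrium models with many agents, each having several criteria, lead to systems of vector variational inequalities over a product of strategy sets. Konnov (2001) introduced relative monotonicity for scalar problems over products, by allowing a positive weight on each block of the cost mapping. Allevi et al. (2001, 2004) carried this idea over to set-valued vector problems, first for finite and then for countable products. The main result of Allevi et al. (2004), their Theorem 1, is derived from the lemma of Fan (1961). Ansari et al. (2005) treat related quasi-variational problems by a fixed point theorem. Both approaches depend on Brouwer's theorem or on Sperner's lemma.

For scalar monotone problems, such tools are known to be unnecessary (see, e.g., Granas and Lassonde, 1995; Crouzeix, 2016). The dual (Minty) inequalities then define convex sets, to which the elementary intersection theorem of Klee (1951) and Berge (1959) applies. In the vector case they define complements of convex cones, and that theorem is not available. Scalarization, as in Section 5 of Allevi et al. (2004), requires a different monotonicity hypothesis.

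In this paper, we prove the theorem of Allevi et al. (2004) from convexity, compactness and the connectedness of a segment. If there is no solution, then in a suitable polytope all points of any small ball have descent directions aimed at one common point. Pseudomonotonicity lets us enlarge the radius step by step, until one point serves the whole polytope. That point would have the zero vector as a descent direction, which is impossible.

The simplification is that the entire chain from Sperner's lemma through the Knaster–Kuratowski–Mazurkiewicz theorem to the Ky Fan Lemma is replaced by Proposition 1. Its proof consists of one minimization and two expansions of a square. The price is two short lemmas on the weights, which are not needed when the two weight vectors coincide. We know of no earlier proof of the theorem that avoids results of Brouwer type.

Some ingredients are borrowed. The open cover in Section 4 comes from Minty's (1962) argument and consists of the complements of the sets $A(v)$ of Allevi et al. (2004); see also Browder (1968). Minimizing the largest distance to a family of convex sets is a familiar device from proofs of Helly's theorem. The displacement of the ball in Proposition 1 was suggested by descent methods for gap functions (Fukushima, 1992).

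## 2. Problem formulation and an intersection principle

Let $I$ be a countable set. For $s\in I$, let $U_s$ be a nonempty subset of a real Banach space $E_s$, and put
$$U=\prod_{s\in I}U_s,\qquad E=\prod_{s\in I}E_s .$$
The space $E$ carries the product topology. Nothing below changes if $E$ is instead a Banach space of sequences, such as $l_2$, that contains $U$ and has continuous coordinate projections. Let $F$ be a real Banach space ordered by a closed convex cone $C\ne F$ with nonempty interior. Thus $0\notin\operatorname{int}C$.

The space $L(E,F)$ carries the topology of uniform convergence on bounded sets, which is the norm topology when $E$ is a Banach space. This is how we read the term "strong operator topology" in Allevi et al. (2004). Their proof fails if the term is taken to mean pointwise convergence, as we show at the end of Section 4.

Given mappings $G_s:U\to 2^{L(E_s,F)}$ and a sequence $\gamma$ of positive numbers, write $G=(G_s\mid s\in I)$ and $G^{(\gamma)}=(\gamma_sG_s\mid s\in I)$, so that
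$$G^{(\gamma)}(u)d=\sum_{s\in I}\gamma_sG_s(u)d_s .$$
The *system of generalized vector variational inequalities* (SGVVI) asks for a point $u^*\in U$ with
$$G_s(u^*)(u_s-u_s^*)\not\subseteq-\operatorname{int}C\qquad\forall u_s\in U_s,\ s\in I. \tag{1}$$

DEFINITION 1. (a) A mapping $T:U\to2^{L(E,F)}$ on a convex set $U$ is *$u$-hemicontinuous* if $t\mapsto T(u+td)d$ is upper semicontinuous at $0^+$ whenever $u,u+d\in U$.

(b) An operator is *completely continuous* if it takes weakly convergent sequences to norm convergent sequences.

Because (b) is phrased in terms of sequences, we shall use Šmulian's theorem: *a weakly compact subset of a metrizable locally convex space is weakly sequentially compact* (Köthe, 1969, §24.1).

The following proposition takes the place of the Ky Fan Lemma.

PROPOSITION 1. *Let $X$ be a nonempty compact convex set in a Euclidean space, and for each $x\in X$ let $Q(x)$ be an open convex subset of that space. Say that $p$ serves a set $Y\subseteq X$ if $p\in X$ and $p\in Q(x)$ for all $x\in Y$. Suppose that*

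(i) *each point of $X$ has a neighbourhood in $X$ that is served by some point;*

(ii) *if $x,q\in X$, $0<t<1$ and $q\in Q(x+t(q-x))$, then $q\in Q(x)$.*

*Then some point serves $X$.*

*Proof.* Rescale so that $\operatorname{diam}X\le1$, and put $B(u,c)=\{x\in X\mid |x-u|^2\le c\}$. By (i) and compactness, there is $c\in(0,1]$ such that every ball $B(u,c)$, $u\in X$, is served. We show that this property passes from any $c\in(0,1]$ to $c+\delta^2$, where $\delta=c^2/20$. Finitely many such steps give $c\ge1$, and then $B(u,c)=X$.

Fix $u\in X$ and take it as the origin. Put
$$Y=B(0,c+\delta^2),\qquad Y_0=B(0,c-3\delta),\qquad Z=X\cap\bigcap_{x\in Y_0}\overline{Q(x)} .$$
The set $Z$ is compact, and it is nonempty because $Y_0$ is served. Let $q$ minimize over $Z$ the Lipschitz function
$$h(z)=\sup_{x\in Y}\operatorname{dist}(z,Q(x)).$$
Choose $p$ serving the displaced ball $B(\delta q,c)$. We claim that $q'=q+\delta(p-q)$ serves $Y$.

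For $x\in X$ we have
$$|x-\delta q|^2\le|x|^2-2\delta\langle x,q\rangle+\delta^2. \tag{2}$$
Hence $Y_0\subseteq B(\delta q,c)$, and $p$ serves $Y_0$. A proper convex combination of a point of an open convex set and a point of its closure lies in the set. Thus $q'$ also serves $Y_0$, and in particular $q'\in Z$. Next,
$$\text{for each }x\in Y,\qquad p\in Q(x)\quad\text{or}\quad q'\in Q(x). \tag{3}$$
Indeed, if $p\notin Q(x)$, then $|x-\delta q|^2>c$. So (2) gives $\langle x,q\rangle<\delta$, whence $\langle x,q'\rangle<2\delta$. For $t=c/2$ and $y=(1-t)x+tq'$ we obtain
$$|y|^2\le(1-t)^2(c+\delta^2)+4t(1-t)\delta+t^2\le(1-t)c+t^2+2\delta=c-3\delta .$$
Therefore $y\in Y_0$ and $q'\in Q(y)$, and (ii) yields $q'\in Q(x)$.

By (3) and the convexity of the distance to a convex set, $h(q')\le(1-\delta)h(q)$. The minimality of $q$ forces $h(q)=0$, that is, $q\in\overline{Q(x)}$ for all $x\in Y$. Now the first alternative in (3) implies the second, so $q'$ serves $Y$. □

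## 3. Properties of relatively pseudomonotone mappings

DEFINITION 2 (Allevi et al., 2004). The mapping $G$ is *relatively $w$-pseudomonotone* if there are sequences $\alpha,\beta$ of positive numbers such that, for all $u,v\in U$,
$$G^{(\beta)}(u)(v-u)\not\subseteq-\operatorname{int}C\ \Longrightarrow\ G^{(\alpha)}(v)(v-u)\not\subseteq-\operatorname{int}C .$$

In this section $U$ is convex, and $G$ satisfies the hypotheses of Allevi et al. (2004, Theorem 1):

**(H)** $G$ is relatively $w$-pseudomonotone with weights $\alpha,\beta$. The mappings $G,G^{(\alpha)},G^{(\beta)}:U\to2^{L(E,F)}$ have nonempty values. The mapping $G^{(\alpha)}$ is $u$-hemicontinuous, and its values are compact sets of completely continuous operators.

For $u\in U$, define the cones of descent directions
$$K(u)=\{d\in E\mid G^{(\alpha)}(u)d\subseteq-\operatorname{int}C\},\qquad K'(u)=\{d\in E\mid G^{(\beta)}(u)d\subseteq-\operatorname{int}C\}.$$
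They are closed under addition and under multiplication by positive numbers, and they do not contain $0$.

LEMMA 1. *Let $u,v\in U$.*

(a) *If $v-u\in K(v)$, then $v-u\in K'(u)$.*

(b) *If $d\in K(u)$ and $u+d\in U$, then $d\in K(u+td)$ for all small $t>0$.*

(c) *If $M\subseteq E$ is weakly compact, then $K(u)\cap M$ is weakly open in $M$. In particular, $K(u)$ meets each finite-dimensional subspace in an open subset of that subspace.*

*Proof.* Part (a) is the contrapositive of Definition 2. Part (b) follows from $u$-hemicontinuity, since $-\operatorname{int}C$ is open.

For (c), give $M$ the weak topology and let $g\in G^{(\alpha)}(u)$. By Šmulian's theorem, $g(M)$ is norm compact, so the weak and norm topologies agree on it. Hence $g:M\to F$ is continuous for the norm of $F$. As $M$ is bounded, $(g,d)\mapsto gd$ is continuous on the compact space $G^{(\alpha)}(u)\times M$. The set $M\setminus K(u)$ is the projection of the compact set $\{(g,d)\mid gd\notin-\operatorname{int}C\}$, so it is closed. □

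Call $\lambda_s=\beta_s/\alpha_s$ the *ratio* of the index $s$. If all indices in the support of $d$ have the same ratio $\lambda$, then $G^{(\beta)}(u)d=\lambda G^{(\alpha)}(u)d$. For such $d$,
$$d\in K(u)\iff d\in K'(u). \tag{4}$$
Call $s$ *active* at $u$ if some $d\in K(u)$ with support $\{s\}$ satisfies $u+d\in U$. A point solves (1) exactly when no index is active at it.

The next two lemmas reduce the problem to a single ratio. They can be skipped if $\alpha=\beta$.

LEMMA 2. *Let $x,y,x+d\in U$ and $d\in K(x)$. Put $x_\tau=x+\tau(y-x)$. Then $d\in K'(x_\tau)$ for all small $\tau>0$.*

*Proof.* Put $e=y-x-d$. By Lemma 1(c), there is $\varepsilon\in(0,1)$ with $d+\varepsilon e\in K(x)$, and $x+d+\varepsilon e\in U$ by convexity. By Lemma 1(b), there is $t\in(0,1)$ such that the points $v^0=x+td$ and $v^1=v^0+t\varepsilon e$ satisfy $v^i-x\in K(v^i)$.

For small $\tau\in(0,t\varepsilon)$, Lemma 1(c) gives $v^i-x_\tau\in K(v^i)$, and then Lemma 1(a) gives $v^i-x_\tau\in K'(x_\tau)$. By convexity, $K'(x_\tau)$ contains $v^0+\tau e-x_\tau=(t-\tau)d$. □

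LEMMA 3. *If SGVVI (1) has no solution, then all indices that are active somewhere in $U$ have the same ratio.*

*Proof.* Suppose first that two indices with ratios $\lambda<\mu$ are active at the same point $x$, with directions $a$ and $b$. Define a linear map $D$ on the plane spanned by $a,b$ by $Da=\lambda a$, $Db=\mu b$. For $d$ in this plane, $d\in K'(u)$ means $Dd\in K(u)$.

The segment $J=\{x+\tau(a+b)\mid0<\tau<1/2\}$ lies in the relative interior of the triangle with vertices $x,x+a,x+b\in U$. Hence Lemma 2, applied to a small multiple of $d$, shows for $z\in J$ and $d$ in the plane that
$$d\in K(z)\ \Longrightarrow\ Dd\in K(z')\quad\text{for all }z'\in J\setminus\{z\}\text{ near }z. \tag{5}$$

By Lemma 2 at $x$ and (4), some $z\in J$ has $a,b\in K(z)$. By Lemma 1(c), $K(z)$ also contains $a-\varepsilon b$ and $b-\varepsilon a$ for some $\varepsilon>0$. By (5), both $a$ and $D(b-\varepsilon a)$ belong to $K(z')$ for all $z'$ in a punctured neighbourhood of $z$ in $J$. For any $k\ge1$, applying (5) $k$ times gives a point $z'$ of this punctured neighbourhood with $D^k(a-\varepsilon b)\in K(z')$. Then $K(z')$ contains both $a$ and
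$$D^k(a-\varepsilon b)+\varepsilon\mu^{k-1}D(b-\varepsilon a)=\lambda(\lambda^{k-1}-\varepsilon^2\mu^{k-1})\,a .$$
For large $k$ the coefficient is negative, so $0\in K(z')$, a contradiction.

Since there is no solution, each $x\in U$ has active indices, and they now have a common ratio $\lambda(x)$. An index active at $x$ with direction $d$ stays active at $x_\tau$ for small $\tau>0$. This follows from Lemma 2, (4) and the relation $x_\tau+(1-\tau)d=(1-\tau)(x+d)+\tau y\in U$. Thus $\lambda(\cdot)$ is locally constant on every segment in $U$, and so it is constant. □

## 4. Existence results

We can now prove Theorem 1 of Allevi et al. (2004).

THEOREM 1. *If $U$ is convex and weakly compact and (H) holds, then SGVVI (1) has a solution.*

*Proof.* Suppose that it has none. The argument has three steps.

(i) *Removal of the weights.* Let $\lambda$ be the ratio given by Lemma 3. Fix $\tilde v\in U$ and consider the weakly compact convex set
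$$W=\{u\in U\mid u_s=\tilde v_s\text{ whenever }\lambda_s\ne\lambda\}.$$
By Lemma 1(a) and (4),
$$v-u\in K(v)\ \Longrightarrow\ v-u\in K(u)\qquad\forall u,v\in W. \tag{6}$$

(ii) *Reduction to a polytope.* Each $u\in W$ has an active index of ratio $\lambda$, so there is $d\in K(u)$ with $u+d\in W$. By Lemma 1(b), the sets
$$P(v)=\{u\in W\mid v-u\in K(v)\},\qquad v\in W,$$
cover $W$. They are weakly open in $W$ by Lemma 1(c), so finitely many of them, $P(v^1),\dots,P(v^n)$, cover $W$. Let $X$ be the convex hull of $v^1,\dots,v^n$, and give its linear span $L$ a Euclidean norm.

(iii) *Application of Proposition 1.* For $x\in X$, the set $Q(x)=(x+K(x))\cap L$ is convex and open in $L$. By (6), $v^i$ serves the relatively open set $X\cap P(v^i)$, which gives condition (i) of the proposition.

To check condition (ii), let $x,q\in X$, $0<t<1$, $y=x+t(q-x)$ and $q\in Q(y)$. Then $y-x=\frac{t}{1-t}(q-y)\in K(y)$. By (6), $y-x\in K(x)$, so $q\in Q(x)$.

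Hence some $q\in X$ serves $X$. In particular $q\in Q(q)$, that is, $0\in K(q)$. This is a contradiction. □

The same proof gives the coercive version (Allevi et al., 2004, Corollary 1).

COROLLARY 1. *Let $U$ be closed and convex, and let (H) hold. Assume that, for some weakly compact set $V\subseteq E$ and some $\tilde v\in U\cap V$,*
$$G^{(\beta)}(u)(\tilde v-u)\subseteq-\operatorname{int}C\qquad\forall u\in U\setminus V .$$
*Then SGVVI (1) has a solution.*

*Proof.* Use this $\tilde v$ in Step (i). The set $W$ is closed and convex, so $W\cap V$ is weakly compact. In Step (ii), cover only $W\cap V$, and let $X$ be the convex hull of $\tilde v,v^1,\dots,v^n$. The sets $X\cap P(v^i)$ and $X\setminus V$ form an open cover of $X$, and $\tilde v$ serves $X\setminus V$ by (4). Step (iii) now applies. □

We close with an example that explains our reading of the topology on $L(E,F)$. The proof of Allevi et al. (2004) requires the sets $A(v)=\{u\in U\mid v-u\notin K(v)\}$ to be weakly closed. Take a single nontrivial factor $E=l_2$ with unit ball $U$, and let $F=\mathbf R$, $C=\mathbf R^+$, all weights equal to $1$, and
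$$G(u)\equiv\{e_1\}\cup\{e_1-e_n\mid n\ge2\}.$$
This mapping satisfies (H) if compactness refers to pointwise convergence. However, $A(0)$ contains the points $(e_1+e_n)/2$, $n\ge2$, and does not contain their weak limit $e_1/2$.

So the original argument does not cover values that are only pointwise compact, and we do not decide whether the statement holds for all such mappings. Our proof of Theorem 1 does remain valid for them whenever the sets $A(v)$ are weakly closed, which includes every case where the original argument works. Indeed, the sets $P(v)=W\setminus A(v)$ are then weakly open in $W$. All other uses of Lemma 1(c) are finite-dimensional, and there pointwise compactness suffices.

## References

Allevi, E., Gnudi, A. and Konnov, I.V. (2001), Generalized vector variational inequalities over product sets, *Nonlinear Analysis* 47, 573–582.

Allevi, E., Gnudi, A. and Konnov, I.V. (2004), Generalized vector variational inequalities over countable product of sets, *Journal of Global Optimization* 30, 155–167.

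Ansari, Q.H., Schaible, S. and Yao, J.-C. (2005), Generalized vector quasi-variational inequality problems over product sets, *Journal of Global Optimization* 32, 437–449.

Berge, C. (1959), Sur une propriété combinatoire des ensembles convexes, *C. R. Acad. Sci. Paris* 248, 2698–2699.

Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Annalen* 177, 283–301.

Crouzeix, J.-P. (2016), An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case, *J. Optim. Theory Appl.* 168, 441–445.

Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Math. Annalen* 142, 305–310.

Fukushima, M. (1992), Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming* 53, 99–110.

Granas, A. and Lassonde, M. (1995), Some elementary general principles of convex analysis, *Topol. Methods Nonlinear Anal.* 5, 23–37.

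Klee, V.L. (1951), On certain intersection properties of convex sets, *Canadian J. Math.* 3, 272–275.

Konnov, I.V. (2001), Relatively monotone variational inequalities over product sets, *Operations Research Letters* 28, 21–26.

Köthe, G. (1969), *Topological Vector Spaces I*, Springer, Berlin.

Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29, 341–346.
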